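\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FVC}{\operatorname{FVC}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Minimax Trade-offs for Multiple Perturbations under Reweighting:\\ Vertex Cover Polytopes and Quantized Errors}
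\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained against several types of perturbation, such as $\ell_1$, $\ell_2$ and $\ell_\infty$, usually gain accuracy under one attack by losing it under another. We ask which trade-offs can be optimal. We study the minimax expected robust errors of randomized learners over a family of distributions on a countable example set. The family must be closed under reweighting, as it is in realizable robust PAC learning. For binary labels and any $P$ norm-bounded attacks, we prove that the attainable error vectors form the fractional vertex cover polytope of a graph on the attacks. Two attacks are adjacent exactly when their Minkowski midpoint, a single norm ball, is not learnable. For two arbitrary attacks that are each learnable, and any label set, we prove that the whole trade-off is determined by one number $L\in\{1,2,\dots,\infty\}$. Norm balls allow only $L=1$ and $L=\infty$: either both attacks can be defended at once, or no learner beats a coin flip between two single-attack models. For binary labels and $P\ge2$ arbitrary attacks, the minimax error under their uniform mixture lies in $\{(1-1/L)/P:L=1,2,\dots\}\cup[1/P,1/2]$. Every graph, every $L$ and every listed value occurs, even when each distribution has a perfectly robust classifier.
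\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a neural network \citep{szegedy}. Adversarial training \citep{madry} defends against a chosen type of perturbation, but the defense transfers poorly to other types. Adversarial training for multiple perturbations (ATMP) therefore uses several attacks together. It minimizes either the loss under the worst attack (WST) or the average loss over the attacks (AVG) \citep{tramer,maini20}.

The resulting models exhibit a trade-off. \citet{xiao} compare four ATMP algorithms and find that none is best against all of $\ell_1$, $\ell_2$ and $\ell_\infty$. They identify this trade-off and the lack of theory as central problems, and they propose adaptive weights for the attacks, supported by a stability analysis for convex losses. Such an analysis describes one algorithm. It does not say whether the observed trade-off is necessary, or what a necessary trade-off looks like. \citet{tramer} give distributions on which two attacks are mutually exclusive. Between that extreme and the absence of any trade-off, one might expect every convex curve to be possible. This leads to our question:
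\begin{center}
\emph{Which trade-offs between attacks can be optimal, and what determines them?}
\end{center}

We study this question for guarantees that hold over a family of distributions closed under reweighting. Errors are expected robust $0$--$1$ errors, learners may be randomized, and their running time is unrestricted. We make no assumption of convexity or smoothness on the model. In this setting the possible answers turn out to be very limited.

We make four contributions.
\begin{enumerate}
\item For binary labels and $P$ norm balls $B_1,\dots,B_P$, the attainable error vectors are exactly
\[
\{e\in[0,1]^P:\ e_p+e_q\ge1\text{ whenever the attack }(B_p+B_q)/2\text{ is not learnable}\}.
\]
The sample complexities of these midpoint attacks also bound the sample complexity of every error vector from both sides (Thm.~\ref{thm:norm}). The multiple-perturbation problem thus reduces to $P(P+1)/2$ single-norm problems.
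\item For two arbitrary attacks that are each learnable, and any label set, the trade-off belongs to one explicit sequence of curves. For norm balls only the two extreme curves are possible (Thm.~\ref{thm:two}).
\item For binary labels and $P\ge2$ arbitrary attacks, the minimax AVG error is quantized below $1/P$ (Thm.~\ref{thm:mix}). With three attacks it is one of $0,\frac16,\frac29,\frac14,\dots$, or it lies in $[\frac13,\frac12]$.
\item These descriptions are sharp. Every case occurs in a task where each distribution has a classifier with zero WST error (Thm.~\ref{thm:sharp}). In particular, learnability against each of $\ell_1$, $\ell_2$ and $\ell_\infty$ does not imply learnability against their union.
\end{enumerate}

\section{Related Work}

We first discuss multiple perturbations, and then the tools from robust learning and boosting that we use.

\paragraph{Robustness to multiple perturbations}
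Besides mutually exclusive attacks, \citet{tramer} introduce affine combinations of attacks. Our midpoint attack is the combination with equal coefficients. \citet{croce} use the convex hull of the $\ell_1$ and $\ell_\infty$ balls to certify piecewise affine networks. \citet{maini22} route an input to a single-attack model by predicting the type of attack. The optimal learner in Thm.~\ref{thm:two} is a router of this kind. In multi-objective learning, \citet{sukenik} and \citet{wegel} bound the cost of learning the Pareto front of a given model class. Our question is which shapes a minimax front can have. We know of no earlier classification of these shapes for multiple attacks.

\paragraph{Robust learning with one perturbation set}
VC classes are robustly learnable \citep{mhs19}, and recent work gives linear and then optimal sample complexity \citep{montasser26,hanneke26}. \citet{mhs22} characterize learnability for general classes. These results apply to WST, since a union is again a perturbation set. They do not describe the vector of errors when the union cannot be learned from the available sample. Optimal robust error on a known distribution is related to conflict graphs and optimal transport \citep{wang,bhagoji,pydi}, and Lemma~\ref{lem:cover} is a form of this standard connection. Our lower bounds hide one example in each of many conflicting groups, following \citet{mhs19} and \citet{blum}.

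\paragraph{Boosting}
An error guarantee below $1/2$ can be boosted \citep{schapire}, including under one attack \citep{mhs19}. The closest work in spirit is that of \citet{bressan}, who classify boostable guarantees for cost-sensitive and multi-objective losses without an adversary. Their square-root boundary between false positives and false negatives has the same shape as our curve for $L=2$. Intermediate thresholds arise in their multiclass theory and in that of \citet{brukhim}. With multiple attacks, infinitely many thresholds appear already for two labels. Our reweighting procedure is a variant of MadaBoost \citep{domingo}. The integer rounding in Thm.~\ref{thm:mix} resembles the dual feasible functions of \citet{fekete}.

\section{Preliminaries of Learning against Multiple Perturbations}

Let $\cX$ be the input space, $\cY$ the label set, and $\cZ\subseteq\cX\times\cY$ the set of possible clean examples. We take $\cZ$ to be countable, which avoids questions of measurability. Perturbed inputs range over all of $\cX$. Attack $p\in[P]$ may replace $x$ by any point of a nonempty set $U_p(x)\subseteq\cX$. The loss and risk of a classifier $f:\cX\to\cY$ are
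\[
h^p(f,z)=\one\{f(x')\ne y\text{ for some }x'\in U_p(x)\},\qquad R^p_\cD(f)=\E_{z\sim\cD}\,h^p(f,z),
\]
where $z=(x,y)$. The attacks are \emph{norm-bounded} if $\cX=\R^d$ and $U_p(x)=x+B_p$, where each $B_p$ is a closed norm ball centered at the origin. The letter $C$ denotes a universal constant.

\paragraph{Worst case over attacks (WST)} The risk under the union of the attacks is $R^{wst}_\cD(f)=\E_{z\sim\cD}\max_p h^p(f,z)$.

\paragraph{Average over attacks (AVG)} For a probability vector $\lambda$, put $R^\lambda_\cD=\sum_p\lambda_pR^p_\cD$. We write $R^{avg}_\cD$ for the case of uniform weights.

\paragraph{Tasks} A \emph{task} is a nonempty family $\fF$ of distributions on $\cZ$.

\begin{assumption}[Closure under reweighting]\label{ass}
If $\cD\in\fF$ and $w:\cZ\to(0,1]$, then the distribution $\cD_w$ with $\cD_w(z)\propto w(z)\cD(z)$ belongs to $\fF$.
\end{assumption}

For a hypothesis class $\cH$, let $\fF_\cH$ consist of the distributions on which some $f\in\cH$ has zero WST risk. This is realizable robust PAC learning, and it satisfies Assumption~\ref{ass}. So does the family of all reweightings of one fixed distribution, which need not be realizable.

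\paragraph{Minimax errors}
A learner maps $n$ i.i.d.\ examples to a classifier. It may know the task and use random bits. The attacker sees the resulting classifier. Expected risks are averaged over the sample and the random bits.

Let $N(e)$ be the least $n\ge1$ for which some learner has $\E R^p_\cD\le e_p$ for all $p$ and all $\cD\in\fF$. Put $N(e)=\infty$ if there is none. The \emph{trade-off region} and the \emph{minimax weighted error} are
\[
\cT=\{e\in[0,1]^P: N(e+\delta\one)<\infty\text{ for all }\delta>0\},\qquad
\cE(\lambda)=\inf_{n,\ \text{learners}}\ \sup_{\cD\in\fF}\ \E R^\lambda_\cD .
\]
We write $\cE_{avg}$ for $\cE(\lambda)$ with uniform weights. An attack, or a union of attacks, is \emph{learnable} if its expected risk can be made arbitrarily small, uniformly over $\fF$.

\section{Conflict Analysis}

We first examine the obstructions that remain when the examples are known. Call a pair $(z,p)$ of an example and an attack a \emph{port}. Two ports $((x,y),p)$ and $((x',y'),q)$ \emph{conflict} if $y\ne y'$ and $U_p(x)\cap U_q(x')\ne\emptyset$.

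Every classifier fails on at least one of two conflicting ports. Conversely, any conflict-free set of ports can be \emph{protected}: assign the label $y$ to all of $U_p(x)$ for each port $((x,y),p)$ in the set.

\paragraph{Case study: opposite shifts}
Let $\cX=\R$, $U_1(x)=[x,x+1]$ and $U_2(x)=[x-1,x]$. Consider the set $V_L$ of examples $z_t=(3t/2,(-1)^t)$, $t=1,\dots,L$.

\begin{proposition}\label{prop:line}
On the uniform distribution over $V_L$, every classifier has AVG risk at least $(L-1)/(2L)$. There are classifiers $g_1,\dots,g_L$ with $h^1(g_j,z_t)=0$ for $j\le t$ and $h^2(g_j,z_t)=0$ for $j\ge t$.
\end{proposition}

See Appendix~\ref{app:conflict}. Here $g_1$ resists the first attack everywhere and $g_L$ resists the second. The cost of facing both depends on the length of the chain. Thm.~\ref{thm:two} and Thm.~\ref{thm:sharp} show that these chains produce every possible trade-off between two learnable attacks.

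\paragraph{General attacks}
A \emph{fractional cover} on $W\subseteq\cZ$ is a map $u:W\times[P]\to[0,1]$ whose values on any two conflicting ports sum to at least one.

\begin{lemma}\label{lem:cover}
For every random classifier $f$, the map $u(z,p)=\E h^p(f,z)$ is a fractional cover. Conversely, suppose that the conflict graph on $W\times[P]$ is bipartite, as it is for binary labels. Then for every fractional cover $u$ on $W$ there is a random classifier $f$ with $\E h^p(f,z)\le u(z,p)$ on $W\times[P]$.
\end{lemma}

The proof is in Appendix~\ref{app:conflict}.

\paragraph{Norm-bounded attacks}
Define the \emph{midpoint attack} by the norm ball $B_{pq}=(B_p+B_q)/2$. Note that $B_{pp}=B_p$. Since the balls are symmetric and convex, examples $z,z'$ with different labels satisfy
\begin{equation}\label{eq:sym}
(z,p)\text{ conflicts with }(z',q)\iff x-x'\in B_p+B_q=B_{pq}+B_{pq}.
\end{equation}
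Thus conflicts come in pairs, because $p$ and $q$ can be exchanged. They are also exactly the conflicts of the single attack $B_{pq}$. We call $W$ \emph{$K$-separated} if $x-x'\notin K$ for all examples of $W$ with different labels. By \eqref{eq:sym}, $W$ is $(B_p+B_q)$-separated exactly when some classifier resists the midpoint attack on all of $W$.

\section{Boosting-based Trade-off Analysis}

Our analysis has two steps. We first turn a guarantee on the average loss into a guarantee on almost every example. We then use the structure of conflicts to round that guarantee to a better one.

\subsection{Adaptive Reweighting of Examples}

Algorithm~\ref{alg} carries out the first step for any loss $\ell(f,z)\in[0,1]$.

\begin{algorithm}[ht]
\caption{Adaptive reweighting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} a learner $A$ that uses $m$ examples, a loss $\ell$, and numbers $v,\gamma,\delta$.
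\STATE \textbf{Initialize} $\eta=\gamma/2$, $T=\lceil 8/(\gamma^2\delta)\rceil$, $M=\lceil4m/(\gamma\delta)\rceil$ and $s_0\equiv0$.
\FOR{$t=1$ to $T$}
\STATE Draw $M$ fresh examples. Accept each example $z$ with probability $w_t(z)=\min\{1,\exp(s_{t-1}(z))\}$.
\STATE Run $A$ on the first $m$ accepted examples to get $f_t$. If there are fewer, let $f_t$ be a fixed classifier.
\STATE Define $s_t(z)=s_{t-1}(z)+\eta\,(\ell(f_t,z)-v-\eta)$.
\ENDFOR
\STATE \textbf{Return} $f_1,\dots,f_T$ and $W=\{z\in\cZ:\frac1T\sum_t\ell(f_t,z)<v+\gamma\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:boost}
Under Assumption~\ref{ass}, suppose that $A$ has expected $\ell$-risk at most $v$ on every $\cD\in\fF$. Let $\gamma,\delta\in(0,1]$ and $v+\gamma\le1$. Then Algorithm~\ref{alg} uses at most $45m/(\gamma^3\delta^2)$ examples, and $\E\,\cD(\cZ\setminus W)\le\delta$ for every $\cD\in\fF$.
\end{lemma}

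The proof is in Appendix~\ref{app:boost}.

\subsection{Trade-offs among Norm-bounded Attacks}

For norm balls, a bound below one on the \emph{sum} of two errors removes the conflicts between the two attacks.

\begin{lemma}[Separation]\label{lem:sep}
Under Assumption~\ref{ass}, let $B,B'$ be norm balls, possibly equal, and let $\gamma,\delta\in(0,1]$. Suppose that a learner uses $m$ examples and that its expected risks against $B$ and $B'$ sum to at most $1-\gamma$ on every $\cD\in\fF$. Then $Cm/(\gamma^3\delta^2)$ examples suffice to produce a $(B+B')$-separated set $W$ with $\E\,\cD(\cZ\setminus W)\le\delta$.
\end{lemma}

Let $m_{pq}\in\{1,2,\dots,\infty\}$ be the least sample size at which expected risk $1/3$ against $B_{pq}$ can be guaranteed over $\fF$. Lemma~\ref{lem:sep} with $B=B'=B_{pq}$ shows that $B_{pq}$ is learnable exactly when $m_{pq}<\infty$. Let $G$ be the graph on $[P]$ that has an edge $pq$ whenever $m_{pq}=\infty$. Loops are allowed. Its fractional vertex cover polytope is
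\[
\FVC(G)=\{e\in[0,1]^P: e_p+e_q\ge1\text{ for every edge }pq\text{ of }G\}.
\]

\begin{theorem}[Norm-bounded attacks]\label{thm:norm}
Under Assumption~\ref{ass}, suppose that the attacks are norm-bounded. Let $e\in[0,1]^P$ and $\gamma,\delta\in(0,1]$.
\begin{enumerate}
\item For any label set, $e_p+e_q\le1-\gamma$ implies $N(e)\ge\gamma^3m_{pq}/C$.
\item For binary labels, $N(e+\delta\one)\le CP^4\delta^{-2}\max\{m_{pq}:e_p+e_q<1\}$, where $\max\emptyset=1$.
\item For any label set, $\cT\subseteq\FVC(G)$. If the labels are binary or $G$ is bipartite, then
\[
\cT=\FVC(G).
\]
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:norm}. The factors in parts 1 and 2 do not depend on the task, the norms or the dimension. Fractional vertex cover polytopes have all their vertices in $\{0,\frac12,1\}^P$ \citep{nemhauser}. So for binary labels only finitely many trade-off regions exist for each $P$. At an extreme point, each attack is fully defended, defended half of the time, or given up.

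We have $\max_pR^p_\cD\le R^{wst}_\cD\le\sum_pR^p_\cD$, so the union is learnable exactly when $0\in\cT$. A graph without edges is bipartite, and part 3 gives the following.

\begin{corollary}\label{cor:wst}
Under Assumption~\ref{ass} and for any label set, a union of finitely many norm-bounded attacks is learnable if and only if every midpoint attack $B_{pq}$, $p\le q$, is learnable.
\end{corollary}

\subsection{Trade-offs between Two Arbitrary Attacks}

Attacks such as one-sided shifts do not satisfy \eqref{eq:sym}, and curved trade-offs become possible. For positive weights with $\lambda_1+\lambda_2=1$, define
\begin{equation}\label{eq:phi}
\phi_L(\lambda)=\lambda_1\Big(1-\frac1{1+r+\dots+r^{L-1}}\Big),\qquad r=\frac{\lambda_2}{\lambda_1}.
\end{equation}
This sequence increases strictly from $\phi_1=0$ to the limit $\phi_\infty(\lambda)=\min\{\lambda_1,\lambda_2\}$.

\begin{theorem}[Two attacks]\label{thm:two}
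Under Assumption~\ref{ass}, let $P=2$ and suppose that each attack is learnable. The attacks and the label set are otherwise arbitrary. There is a single $L\in\{1,2,\dots,\infty\}$ such that $\cE(\lambda)=\phi_L(\lambda)$ for all positive weights $\lambda$, and
\[
\cT=\{e\in[0,1]^2:\langle\lambda,e\rangle\ge\phi_L(\lambda)\text{ for all positive weights }\lambda\}.
\]
If the attacks are norm-bounded, then $L=1$ or $L=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. For $L=1$ there is no trade-off. For $L=2$ we have $\phi_2=\lambda_1\lambda_2$, and the region is $\sqrt{e_1}+\sqrt{e_2}\ge1$. For $L=\infty$ the region is $e_1+e_2\ge1$, which a biased coin flip between two single-attack models attains. In all cases, the minimax error at one positive weight vector determines it at every other.

\subsection{Errors under a Mixture of Arbitrary Attacks}

We now drop the assumption that the individual attacks are learnable.

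\begin{theorem}[Quantization of the AVG error]\label{thm:mix}
Under Assumption~\ref{ass}, let the labels be binary and let the $P\ge2$ attacks be arbitrary.
\begin{enumerate}
\item Let $L\ge1$ be an integer and $\gamma,\delta\in(0,1]$. If $m$ examples suffice to guarantee expected AVG risk $\frac{L}{P(L+1)}-\gamma$ over $\fF$, then $45m/(\gamma^3\delta^2)$ examples suffice to guarantee $\frac{L-1}{PL}+\delta$.
\item Consequently,
\begin{equation}\label{eq:spec}
\cE_{avg}\in\Big\{\frac1P\Big(1-\frac1L\Big):L=1,2,\dots\Big\}\cup\Big[\frac1P,\frac12\Big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mix}. The improved learner runs Algorithm~\ref{alg} and takes a vote among $f_1,\dots,f_T$. It draws the threshold of the vote uniformly from $\{\frac1{L+1},\dots,\frac L{L+1}\}$. For example, with two attacks a guarantee of $33\%$ error can always be brought arbitrarily close to $25\%$.

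\section{Sharpness and Discussion}

\subsection{Every Case Occurs}

Let $\fF(\cZ)$ be the family of distributions on $\cZ$ for which some classifier has zero WST risk. We call it a \emph{realizable task}. It satisfies Assumption~\ref{ass}. Any trade-off in such a task is caused by the need to learn.

\begin{theorem}\label{thm:sharp}
Fix $P\ge2$ and exponents $1\le\kappa_1<\dots<\kappa_P\le\infty$. There are a dimension $d$ and radii $\epsilon_p$ for which the balls $B_p=\{x\in\R^d:\|x\|_{\kappa_p}\le\epsilon_p\}$ have the following properties.
\begin{enumerate}
\item For any numbers $M_{pq}\in\{1,2,\dots,\infty\}$, $p\le q$, some binary realizable task has $M_{pq}/3\le m_{pq}\le3M_{pq}$ for all $p\le q$. In particular, every graph $G$ occurs.
\item Every number in the set \eqref{eq:spec} equals $\cE_{avg}$ for some binary realizable task.
\end{enumerate}
Moreover, for the two shift attacks on the line, every $L\in\{1,2,\dots,\infty\}$ in Theorem~\ref{thm:two} occurs for some binary realizable task.
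\end{theorem}

The constructions are in Appendix~\ref{app:sharp}. By part 1, none of the midpoint problems can be omitted from Corollary~\ref{cor:wst} in general.

\subsection{Discussion: Scope of the Results}

\paragraph{Arbitrary distributions}
The region of a hypothesis class also describes its excess errors on distributions that are not realizable. Put $\OPT(\cD)=\inf_{f\in\cH}R^{wst}_\cD(f)$.

\begin{proposition}\label{prop:agn}
Suppose that $\fF_\cH$ is nonempty, and let $e\in[0,1]^P$. Then $e$ lies in the trade-off region of $\fF_\cH$ if and only if, for every $\delta>0$, some learner has $\E R^p_\cD\le\OPT(\cD)+e_p+\delta$ for all $p$ and all distributions $\cD$ on $\cZ$.
\end{proposition}

The proof, in Appendix~\ref{app:agn}, follows the enumerate-and-validate approach of \citet{hopkins}.

\paragraph{Limitations}
Our results concern guarantees that survive reweighting. They do not restrict the Pareto front of a fixed architecture on one fixed distribution. If $\cH$ is binary with finite VC dimension, then the union is learnable \citep{mhs19} and $\cT$ is the whole cube. The informative statements are then the finite-sample ones in Thm.~\ref{thm:norm} and Thm.~\ref{thm:mix}. The reduction in Thm.~\ref{thm:mix} needs only the base learner and exact evaluations of the losses $h^p$. The classifier in Thm.~\ref{thm:norm} is defined through a set $W$, and we do not claim that it can be evaluated efficiently.

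\section{Conclusion}

For tasks closed under reweighting, we determined the possible minimax trade-offs among norm-bounded attacks with binary labels, and between two learnable attacks with any labels. The first is described by a graph and the second by a single number. We also found all possible minimax AVG errors for binary labels. It remains to describe the multiclass region when $G$ is not bipartite, and to decide whether the polytope description holds for polynomial-time learners.

\appendix
\section{Proofs of the Theorems}

Whenever $f_1,\dots,f_T$ are the outputs of Algorithm~\ref{alg}, we write
\[
u_p(z)=\frac1T\sum_{t=1}^Th^p(f_t,z).
\]
At every point $x'\in U_p(x)$, at most a fraction $u_p(z)$ of these classifiers predict a label other than $y$.

\subsection{Proofs of Proposition~\ref{prop:line} and Lemma~\ref{lem:cover}}\label{app:conflict}

\emph{Proposition~\ref{prop:line}.} The only conflicts join $(z_t,1)$ to $(z_{t+1},2)$, for $t<L$. They share no port, so every classifier fails on at least $L-1$ of the $2L$ ports. The ports $(z_t,1)$ with $t\ge j$, together with the ports $(z_t,2)$ with $t\le j$, contain no conflict. Let $g_j$ protect them. \qed

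\medskip\noindent\emph{Lemma~\ref{lem:cover}.} The losses on two conflicting ports sum to at least one for every classifier. Taking expectations gives the first claim.

For the converse, call the sides of the bipartition left and right, and draw $\tau$ uniformly from $[0,1]$. Select the left ports with $u<\tau$ and the right ports with $u<1-\tau$. The values of two selected ports on opposite sides sum to less than one, so these ports do not conflict. We can therefore protect all selected ports. Each port is left out with probability exactly $u$. For binary labels, the labels give the bipartition. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

Let $\psi(s)=\exp(s)$ for $s\le0$ and $\psi(s)=1+s$ for $s>0$, so that $\psi'(s)=\min\{1,\exp(s)\}$. We have $\psi'(s+b)\le\exp(b)\psi'(s)$ for $b\ge0$, and the reverse inequality for $b\le0$. Integrating gives
\[
\psi(s+a)-\psi(s)\le\psi'(s)(\exp(a)-1)\le\psi'(s)(a+a^2)\qquad\text{for }|a|\le1.
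\]
Take $a=\eta(\ell(f_t,z)-v-\eta)$. Since $v+\eta\le1$, we have $|a|\le\eta$. Hence
\begin{equation}\label{eq:pot}
\psi(s_t(z))-\psi(s_{t-1}(z))\le\eta\,w_t(z)\,(\ell(f_t,z)-v).
\end{equation}

Put $\Phi_t=\E_{z\sim\cD}\psi(s_t(z))$. Condition on the first $t-1$ rounds, and let $\omega=\E_{z\sim\cD}w_t(z)>0$. The number $K$ of accepted examples is binomial with parameters $M$ and $\omega$.

Given $K\ge m$, the input of $A$ is an i.i.d.\ sample from $\cD_{w_t}\in\fF$. The $\cD$-average of the right side of \eqref{eq:pot} then has expectation at most zero. Given $K<m$, this average is at most $\eta\omega$. Moreover,
\[
\Pr(K<m)\le m\,\E\frac1{K+1}=m\,\frac{1-(1-\omega)^{M+1}}{(M+1)\omega}\le\frac m{M\omega}.
\]
Thus $\E\Phi_t\le\E\Phi_{t-1}+\eta m/M$, and $\E\Phi_T\le1+\eta Tm/M$.

If $z\notin W$, then $\psi(s_T(z))\ge s_T(z)\ge\eta T(\gamma-\eta)=\eta^2T$. Since $\psi\ge0$, Markov's inequality gives
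\[
\E\,\cD(\cZ\setminus W)\le\frac{4}{\gamma^2T}+\frac{2m}{\gamma M}\le\delta.
\]
Finally, $T\le9/(\gamma^2\delta)$ and $M\le5m/(\gamma\delta)$, and the algorithm uses $TM$ examples. \qed

\subsection{Proofs of Lemma~\ref{lem:sep} and Theorem~\ref{thm:norm}}\label{app:norm}

\emph{Lemma~\ref{lem:sep}.} Number the two attacks $1$ and $2$. Apply Lemma~\ref{lem:boost} to $\ell=(h^1+h^2)/2$, with $v=(1-\gamma)/2$ and with $\gamma/2$ in place of $\gamma$. The resulting set $W$ has the required mass, and $u_1(z)+u_2(z)<1$ for all $z\in W$.

Suppose that $z,z'\in W$ have different labels and that $x-x'\in B+B'$. By \eqref{eq:sym}, $(z,1)$ conflicts with $(z',2)$, and $(z,2)$ conflicts with $(z',1)$. Lemma~\ref{lem:cover} gives
\[
u_1(z)+u_2(z')\ge1,\qquad u_2(z)+u_1(z')\ge1.
\]
The four terms therefore sum to at least two, which contradicts $z,z'\in W$. \qed

\medskip\noindent\emph{Theorem~\ref{thm:norm}, part 1.} We may assume $N(e)<\infty$. Apply Lemma~\ref{lem:sep} to $B_p$ and $B_q$ with $\delta=1/3$. From $CN(e)/\gamma^3$ examples we obtain a $(B_p+B_q)$-separated set $W$. By \eqref{eq:sym}, some classifier resists $B_{pq}$ on all of $W$. Its expected risk is at most $1/3$, so $m_{pq}\le CN(e)/\gamma^3$.

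\medskip\noindent\emph{Part 2.} Let $I$ be the set of pairs $p\le q$ with $e_p+e_q<1$. We may assume that $m_{pq}$ is finite on $I$. For each pair in $I$, apply Lemma~\ref{lem:sep} with $B=B'=B_{pq}$, with $\gamma=1/3$, and with $\delta/P^2$ in place of $\delta$. All pairs can use the same sample, of size $CP^4\delta^{-2}\max_Im_{pq}$. This gives $(B_p+B_q)$-separated sets $W_{pq}$. Let $W$ be their intersection, or $\cZ$ if $I$ is empty. Then $\E\,\cD(\cZ\setminus W)\le\delta$.

Inside $W$, attacks $p$ and $q$ can conflict only if $e_p+e_q\ge1$. Hence $u(z,p)=e_p$ is a fractional cover on $W$. The labels are binary, so Lemma~\ref{lem:cover} gives a random classifier with $\E R^p_\cD\le e_p+\delta$ for every $p$.

\medskip\noindent\emph{Part 3.} Suppose that $e\in\cT$ and $e_p+e_q<1$. Choose $\delta>0$ with $e_p+e_q+2\delta<1$, and apply part 1 to $e+\delta\one$ with its entries capped at one. This gives $m_{pq}<\infty$. Hence $\cT\subseteq\FVC(G)$. For binary labels, part 2 gives the reverse inclusion.

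Now let the labels be arbitrary, $G$ bipartite and $e\in\FVC(G)$. Repeat the proof of part 2, taking for $I$ all pairs with $m_{pq}<\infty$. Inside $W$, attacks $p$ and $q$ can conflict only if $pq$ is an edge of $G$. So $u(z,p)=e_p$ is again a fractional cover. The bipartition of $G$ induces a bipartition of the conflict graph on $W\times[P]$, and Lemma~\ref{lem:cover} applies. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

We use a simple selection step here and in Appendix~\ref{app:agn}.

\begin{lemma}\label{lem:select}
Given classifiers $g_1,\dots,g_K$ and a vector $e$, put $\Psi(\pi)=\max_p\big(\sum_j\pi_jR^p_\cD(g_j)-e_p\big)$ for probability vectors $\pi$. From $n$ fresh examples one can choose $\hat\pi$ with $\E\Psi(\hat\pi)\le\min_\pi\Psi(\pi)+KP/\sqrt n$.
\end{lemma}

\begin{proof}
Minimize the empirical version of $\Psi$. This loses at most twice the largest error among the $KP$ estimated risks. Each estimate has expected absolute error at most $1/(2\sqrt n)$.
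\end{proof}

Say that a sequence of classifiers $g_1,\dots,g_L$ \emph{serves} $z$ if there is $k\in[L]$ such that
\begin{equation}\label{eq:serve}
h^1(g_j,z)=0\ \text{ for all }j\le k,\qquad h^2(g_j,z)=0\ \text{ for all }j\ge k.
\end{equation}
Call an integer $L\ge1$ \emph{sufficient} if, for every $\delta>0$, some learner outputs a sequence of length $L$ whose unserved examples have expected mass at most $\delta$ under every $\cD\in\fF$. For given positive weights, put $r=\lambda_2/\lambda_1$, $\sigma_0=0$ and $\sigma_{j+1}=1+r\sigma_j$. Then $\phi_L(\lambda)=\lambda_1(1-1/\sigma_L)$.

\paragraph{Step 1: if $L$ is sufficient, then $\cE(\lambda)\le\phi_L(\lambda)$ for all positive $\lambda$.}
Output $g_J$, where $\Pr(J\le k)=\sigma_k/\sigma_L$. On an example served with index $k$, the expected weighted loss is at most
\begin{equation}\label{eq:equal}
\lambda_1\Pr(J>k)+\lambda_2\Pr(J<k)=\lambda_1\Big(1-\frac{\sigma_k-r\sigma_{k-1}}{\sigma_L}\Big)=\phi_L(\lambda).
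\end{equation}
The unserved examples contribute at most $\delta$, which is arbitrary.

\paragraph{Step 2: if $\cE(\lambda)<\phi_{L+1}(\lambda)$ for one positive $\lambda$, then $L$ is sufficient.}
Take a learner that guarantees weighted risk $v<\phi_{L+1}(\lambda)$. Apply Lemma~\ref{lem:boost} to $\ell=\lambda_1h^1+\lambda_2h^2$ with $v+\gamma=\phi_{L+1}(\lambda)$. Dividing the inequality that defines $W$ by $\lambda_1$, we obtain
\begin{equation}\label{eq:gap}
1-u_1(z)>r\,u_2(z)+1/\sigma_{L+1}\qquad\text{for all }z\in W.
\end{equation}
Define thresholds $\tau_j=\sigma_j/\sigma_{L+1}$. They increase from $\tau_0=0$ to $\tau_{L+1}=1$, and $\tau_{j+1}=r\tau_j+1/\sigma_{L+1}$. By \eqref{eq:gap}, $u_2(z)\ge\tau_j$ implies $1-u_1(z)>\tau_{j+1}$. In particular $u_2(z)<\tau_L$. Choose $k\in[L]$ with $\tau_{k-1}\le u_2(z)<\tau_k$. Then
\begin{equation}\label{eq:between}
u_2(z)<\tau_k<1-u_1(z).
\end{equation}

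Also learn classifiers $f^{(1)}$ and $f^{(2)}$ with expected risk at most $\delta$ against attacks $1$ and $2$, respectively. Let $F(x')$ be the fraction of $f_1,\dots,f_T$ that agree with $f^{(1)}$ at $x'$. For $j\in[L]$, define
\[
g_j(x')=\begin{cases}f^{(1)}(x')&\text{if }F(x')>\tau_j,\\ f^{(2)}(x')&\text{otherwise.}\end{cases}
\]
Take $z=(x,y)\in W$ with $h^1(f^{(1)},z)=h^2(f^{(2)},z)=0$, and let $k$ satisfy \eqref{eq:between}.

Case 1: $x'\in U_1(x)$ and $j\le k$. Then $f^{(1)}(x')=y$, so $F(x')\ge1-u_1(z)>\tau_j$. Hence $g_j(x')=y$.

Case 2: $x'\in U_2(x)$ and $j\ge k$. Then $f^{(2)}(x')=y$. If $f^{(1)}(x')=y$ too, both choices are correct. Otherwise $F(x')\le u_2(z)<\tau_j$, and again $g_j(x')=y$.

Thus $z$ is served. The remaining examples have expected mass at most $3\delta$.

\paragraph{Step 3: the minimax errors.}
Let $L$ be the least sufficient integer, or $\infty$ if there is none. Suppose first that $L$ is finite. Step 1 gives $\cE(\lambda)\le\phi_L(\lambda)$. A strict inequality would force $L\ge2$, and Step 2 would make $L-1$ sufficient. So equality holds for every positive $\lambda$.

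If $L=\infty$, Step 2 gives $\cE(\lambda)\ge\phi_j(\lambda)$ for all $j$, so $\cE(\lambda)\ge\min\{\lambda_1,\lambda_2\}$. Learning only the attack with the larger weight gives the matching upper bound.

\paragraph{Step 4: the region.}
Every $e\in\cT$ satisfies $\langle\lambda,e\rangle\ge\cE(\lambda)=\phi_L(\lambda)$. Conversely, let $e\in[0,1]^2$ satisfy these inequalities.

If $L=\infty$, uniform weights give $e_1+e_2\ge1$. Output $f^{(2)}$ with probability $e_1$ and $f^{(1)}$ otherwise. The expected risks are at most $e_1+\delta$ and $e_2+\delta$.

If $L$ is finite, learn a sequence $g_1,\dots,g_L$ and let $\beta$ be its unserved mass. By \eqref{eq:equal}, $\min_jR^\lambda_\cD(g_j)\le\langle\lambda,e\rangle+\beta$ for all positive $\lambda$. By continuity this holds for all probability vectors $\lambda$. The minimax theorem for finite games gives $\min_\pi\Psi(\pi)\le\beta$. Choose $\hat\pi$ by Lemma~\ref{lem:select} and output $g_J$ with $J\sim\hat\pi$. Both $\E\beta$ and the selection error can be made arbitrarily small, so $e\in\cT$.

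\paragraph{Step 5: norm balls.}
Suppose that the attacks are norm-bounded and $L$ is finite. Then $\cE_{avg}=(L-1)/(2L)<1/2$. Some learner therefore has $\E[R^1_\cD+R^2_\cD]\le1-\gamma$ over $\fF$, with $\gamma>0$. Lemma~\ref{lem:sep} shows that $B_{12}$ is learnable. The attacks $B_{11}$ and $B_{22}$ are learnable by assumption. Corollary~\ref{cor:wst} gives $\cE_{avg}=0$, so $L=1$. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Let $\cY=\{\pm1\}$. Apply Lemma~\ref{lem:boost} to $\ell=\frac1P\sum_ph^p$ with $v+\gamma=\frac L{P(L+1)}$. Every $z\in W$ satisfies $\sum_p(L+1)u_p(z)<L$. Therefore
\begin{equation}\label{eq:floor}
\sum_{p=1}^P\lfloor(L+1)u_p(z)\rfloor\le L-1.
\end{equation}
Let $F(x')$ be the fraction of $f_1,\dots,f_T$ that predict $+1$ at $x'$. For $j\in[L]$, let $g_j(x')=+1$ exactly when $F(x')>j/(L+1)$.

Case 1: $y=+1$. Then $F\ge1-u_p(z)$ on $U_p(x)$. So $h^p(g_j,z)=1$ implies $L+1-j\le(L+1)u_p(z)$.

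Case 2: $y=-1$. Then $F\le u_p(z)$ on $U_p(x)$. So $h^p(g_j,z)=1$ implies $j<(L+1)u_p(z)$.

In both cases, at most $\lfloor(L+1)u_p(z)\rfloor$ indices $j\in[L]$ fail on the port $(z,p)$. Output $g_J$ with $J$ uniform on $[L]$. By \eqref{eq:floor}, its expected AVG loss on each $z\in W$ is at most $(L-1)/(PL)$. The examples outside $W$ add at most $\delta$. This proves part 1.

A constant classifier chosen by a fair coin gives $\cE_{avg}\le1/2$. If $\cE_{avg}<1/P$, there is an integer $L\ge1$ with
\[
\frac{L-1}{PL}\le\cE_{avg}<\frac L{P(L+1)}.
\]
Part 1 then gives $\cE_{avg}\le\frac{L-1}{PL}$, so equality holds. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The next lemma turns conflicts into a lower bound for a realizable task.

\begin{lemma}\label{lem:hide}
Let $\cZ$ contain disjoint nonempty finite sets $Z_1,\dots,Z_M$, with no conflicts between different sets. Let $\ell\ge0$ be a loss such that every classifier has average loss at least $c$ on each $Z_i$. Then every learner with $n$ examples has expected $\ell$-risk at least $(1-n/M)c$ on some $\cD\in\fF(\cZ)$.
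\end{lemma}

\begin{proof}
Choose $z_i\in Z_i$ uniformly and independently, and let $\cD$ be uniform on $z_1,\dots,z_M$. Its support has no conflicts, so $\cD\in\fF(\cZ)$. Generate the sample by drawing $n$ uniform indices, and condition on them. For each of the at least $M-n$ undrawn indices $i$, the example $z_i$ is independent of the output. Its expected loss is thus at least $c$. The bound holds on average over $\cD$, and hence for some $\cD$.
\end{proof}

\paragraph{Choice of the balls.}
Put $\nu_p=1/\kappa_p$, so that $\nu_1>\dots>\nu_P$. Choose an integer $K$ with $K^{\nu_p-\nu_{p+1}}\ge4$ for all $p<P$. Split the coordinates into blocks $J_1,\dots,J_P$ of sizes $d_p=K^{2p}$, and one spare coordinate. Define
\[
\epsilon_1=1,\qquad\epsilon_{p+1}=\epsilon_pK^{(2p+1)(\nu_{p+1}-\nu_p)},\qquad\mu_{qp}=\epsilon_qd_p^{-\nu_q}.
\]
By H\"older's inequality, the mean of the coordinates in $J_p$ of any $x\in B_q$ has absolute value at most $\mu_{qp}$. Moreover,
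\[
\mu_{q+1,p}/\mu_{qp}=K^{(2q+1-2p)(\nu_{q+1}-\nu_q)}
\]
is at least $4$ for $q<p$ and at most $1/4$ for $q\ge p$. Hence $\mu_{qp}\le\mu_{pp}/4$ for $q\ne p$.

Let $a_p$ equal $\mu_{pp}$ on $J_p$ and zero elsewhere. Then $a_p\in B_p$. Taking the mean over $J_i$ shows that
\begin{equation}\label{eq:coef}
\sum_jc_ja_j\in B_p+B_q\quad\Longrightarrow\quad
|c_i|\le\begin{cases}2&\text{if }i=p=q,\\ 5/4&\text{if }p\ne q\text{ and }i\in\{p,q\},\\ 1/2&\text{if }i\notin\{p,q\}.\end{cases}
\end{equation}
Below, \emph{copies} of sets of examples are translates along the spare coordinate by distinct multiples of $3\max_p\epsilon_p$. Different copies have no conflicts with each other.

\paragraph{Part 1.}
For each $p\le q$, let $\cZ$ contain $M_{pq}$ copies of the pair $\{(0,+1),(a_p+a_q,-1)\}$. Call them $pq$-copies. By \eqref{eq:coef}, $a_p+a_q$ lies in $B_{p'}+B_{q'}$, with $p'\le q'$, exactly when $(p',q')=(p,q)$.

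On a $pq$-copy, every classifier has average loss at least $1/2$ against $B_{pq}$. By Lemma~\ref{lem:hide}, expected risk $1/3$ requires $(1-n/M)/2\le1/3$ for every finite $M\le M_{pq}$. Hence $m_{pq}\ge M_{pq}/3$.

For the upper bound, let $M_{pq}$ be finite. A distribution in $\fF(\cZ)$ gives positive mass to at most one point of each copy. Remove from $\cZ$ the points of $pq$-copies that do not appear in the sample. The remaining set is $(B_p+B_q)$-separated, so we can resist $B_{pq}$ on it. A point of mass $\omega$ contributes $\omega(1-\omega)^n\le1/n$ to the expected removed mass. The expected risk is therefore at most $M_{pq}/n$, and $m_{pq}\le3M_{pq}$.

\paragraph{Part 2.}
Let $k_t\in\{0,\dots,P-2\}$ for $t\in\mathbb Z$, and let $\zeta\in(0,1)$ be small. For $t\in\mathbb Z$ and $b=(b_3,\dots,b_P)\in\{0,1\}^{P-2}$, define an example with label $(-1)^{t+\sum_pb_p}$ at the point
\[
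x(t,b)=\tfrac32\lceil t/2\rceil a_1+\tfrac32\lfloor t/2\rfloor a_2+\sum_{p=3}^Pb_p\big(2+\zeta\one\{p>k_t+2\}\big)a_p.
\]
Expand the difference of two distinct points in the vectors $a_p$. Each coefficient has absolute value at most $\zeta$ or at least $3/2$, and at least one is of the second kind. By \eqref{eq:coef}, a conflict requires exactly one coefficient $c_p$ of the second kind. It also requires that $|c_p|\le2$ and that both ports belong to attack $p$. This leaves two possibilities.
\begin{itemize}
\item \emph{Path conflicts} join $(t,b)$ to $(t+1,b)$. They use attack $1$ for even $t$ and attack $2$ for odd $t$.
\item \emph{Cube conflicts} join $(t,b)$ to $(t,b')$, where $b$ and $b'$ differ only in one entry $p\le k_t+2$. They use attack $p$.
\end{itemize}
All cube conflicts are present because $2a_p\in2B_p$. All path conflicts are present for small $\zeta$ because $\frac32a_p$ lies in the interior of $2B_p$. Each port belongs to at most one conflict. In the covers below, ports without a conflict receive the value zero.

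\emph{Discrete values.} Let $\cZ$ consist of infinitely many copies of the examples $(t,0)$, $1\le t\le L$. Each copy has $L-1$ disjoint conflicts. Lemma~\ref{lem:hide} with $M\to\infty$ gives $\cE_{avg}\ge(L-1)/(PL)$.

For the conflict between $t$ and $t+1$, give the value $1-t/L$ to the port at $t$ and $t/L$ to the port at $t+1$. This is a fractional cover, and the values at each example sum to $(L-1)/L$. Lemma~\ref{lem:cover} gives the matching upper bound.

\emph{Continuous values.} Given $v\in[1/P,1/2]$, put
\[
\beta=2(Pv-1)\in[0,P-2],\qquad k_t=\lfloor t\beta\rfloor-\lfloor(t-1)\beta\rfloor,\qquad\xi_t=\tfrac12\big(t\beta-\lfloor t\beta\rfloor\big).
\]
Then $0\le k_t\le\lceil\beta\rceil\le P-2$. Let $\cZ$ consist of infinitely many copies of the set of all examples $(t,b)$.

For a path conflict between $t$ and $t+1$, give $\xi_t$ to the port at $t$ and $1-\xi_t$ to the port at $t+1$. Give $1/2$ to both ports of each cube conflict. The values at $(t,b)$ sum to
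\[
\xi_t+1-\xi_{t-1}+k_t/2=1+\beta/2=Pv.
\]
Lemma~\ref{lem:cover} gives $\cE_{avg}\le v$.

The window $1\le t\le T$ of a copy has $2^{P-2}T$ examples and $2^{P-2}(T-1+\lfloor T\beta\rfloor/2)$ disjoint conflicts. Lemma~\ref{lem:hide} gives
\[
\cE_{avg}\ge\frac{T-1+\lfloor T\beta\rfloor/2}{PT}.
\]
The right side tends to $v$ as $T\to\infty$.

\paragraph{Shift attacks.}
For finite $L$, let $\cZ$ consist of infinitely many translates of $V_L$, with gaps larger than $2$ between them. Protect the ports from the proof of Proposition~\ref{prop:line} in all translates at once. This gives a sequence $g_1,\dots,g_L$ that serves every example in the sense of \eqref{eq:serve}. So both attacks are learnable, and \eqref{eq:equal} gives $\cE_{avg}\le(L-1)/(2L)$. Proposition~\ref{prop:line} and Lemma~\ref{lem:hide} give the reverse inequality. The number in Theorem~\ref{thm:two} is therefore $L$.

For $L=\infty$, use infinitely many translates of $V_j$ for every $j$, again with gaps larger than $2$. No two ports of the same attack conflict, so both attacks are learnable. The same lower bound gives $\cE_{avg}\ge(j-1)/(2j)$ for all $j$. Hence $\cE_{avg}=1/2$, and the number in Theorem~\ref{thm:two} is $\infty$. \qed

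\subsection{Proof of Proposition~\ref{prop:agn}}\label{app:agn}

The ``if'' direction holds because $\OPT=0$ on $\fF_\cH$.

Conversely, let $e$ lie in the region and let $\delta\in(0,1)$. Take a learner $A$ that guarantees $e+\delta\one$ on $\fF_\cH$ with $m$ examples. Put $K=\lceil P^2/\delta^2\rceil$. Choose $n$ so that a binomial variable with parameters $n$ and $\delta$ is at least $Km$ with probability at least $1-\delta$.

Draw $n$ examples and run $A$, with independent random bits, on every subsequence of length $m$. Apply Lemma~\ref{lem:select} to these $\binom nm$ classifiers, with enough fresh examples to make the selection error at most $\delta$. Output a classifier drawn from $\hat\pi$.

Fix $\cD$, and take $f^*\in\cH$ with $R^{wst}_\cD(f^*)\le\OPT(\cD)+\delta$. Let $\cZ^*$ be the set of examples on which $f^*$ resists all attacks. If $\cD(\cZ^*)<\delta$, then $\OPT(\cD)>1-2\delta$, and every risk is at most $\OPT(\cD)+2\delta$.

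Otherwise, let $\cD^*\in\fF_\cH$ be $\cD$ conditioned on $\cZ^*$. With probability at least $1-\delta$, the sample contains $Km$ points of $\cZ^*$. Given this event, the first $Km$ such points form $K$ independent samples of size $m$ from $\cD^*$.

Consider the uniform mixture of the corresponding $K$ outputs. Its risk against attack $p$ under $\cD^*$ has mean at most $e_p+\delta$ and standard deviation at most $1/\sqrt K$. The largest excess of these risks over the numbers $e_p$ thus has expectation at most $\delta+P/\sqrt K\le2\delta$. Also, $R^p_\cD\le R^p_{\cD^*}+\OPT(\cD)+\delta$ for every classifier.

Including the event that too few points fall in $\cZ^*$, we get $\E\min_\pi\Psi(\pi)\le\OPT(\cD)+4\delta$. The output therefore satisfies $\E R^p_\cD\le\OPT(\cD)+e_p+5\delta$ for every $p$. Replacing $\delta$ by $\delta/5$ completes the proof. \qed

\end{document}
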